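\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\algo}{\mathrm{ALGO}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Tight Lower Bound for Optimistic FPL\\ in Adversarial Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FPOP is a Follow-the-Perturbed-Leader (FPL) algorithm for adversarial Markov Decision Processes with unknown transition. Wang and Dong (2020) claimed that its regret bound improves from $\tilde O(SA\sqrt T)$ to $\tilde O(S\sqrt{AT})$ with no change to the algorithm. We show that this improvement is impossible. For every fixed horizon $H\ge2$ and every learning rate, an oblivious adversary can force regret $\Omega(SA\sqrt T)$. At the learning rate they propose, it can force $\Omega((SA)^{3/2}\sqrt T)$. The adversary exploits the rule that redraws the perturbation whenever a visit count doubles. We prove matching upper bounds, up to logarithmic factors, and show that redrawing in every episode restores the claimed rate.
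\end{abstract}

\section{Introduction}

In an adversarial Markov Decision Process (MDP), the rewards change arbitrarily over $T$ episodes while the transition stays fixed \citep{even2009}. We study the version with $S$ states, $A$ actions, unknown transition and full information. The first algorithm for it was Follow the Perturbed Optimistic Policy (FPOP) of \citet{neu2012}. It combines FPL \citep{kalai2005} with the confidence sets and epochs of UCRL2 \citep{jaksch2010}, and it came with a regret bound of $\tilde O(SA\sqrt T)$ for fixed horizon. Mirror descent later gave $\tilde O(S\sqrt{AT})$ \citep{rosenberg2019}, and other methods now reach a leading term of $\tilde O(\sqrt{SAT})$ \citep{tiapkin2024,schlisselberg2026,li2026}.

\citet{wang2020} observed that value iteration with exponential noise is stable at a rate that does not depend on $S$ or $A$. Their Theorem~2 concludes that the unchanged FPOP has regret $\tilde O(S\sqrt{AT})$. Later work quotes this as the guarantee of FPOP \citep{dai2022,schlisselberg2026}.

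In this work we determine the worst-case regret of FPOP for every learning rate $\eta$. For a fixed horizon, and $T$ between a polynomial and an exponential in $SA$, it is
\[
\tilde\Theta\bigl(\min\{T,\;SA(\eta^{-1}+\eta T)\}\bigr).
\]
So Theorem~2 of \citet{wang2020} is false, no retuning repairs it, and the original rate is tight (Table~\ref{tab}). Their result for known transition is unaffected.

The cause is that the length of an epoch depends on the perturbation drawn for it. We construct a reward sequence, fixed in advance, under which perturbations that suit the adversary survive and all others are soon redrawn. In effect, the algorithm runs rejection sampling on its own noise.

The closest earlier idea is due to \citet{osband2016}, who found the same kind of dependence in an analysis of lazy posterior sampling. Their example refutes a step of that proof and leaves the regret bound open. It is also well known that reused noise is unsafe against an \emph{adaptive} adversary \citep[see][Chapter~4]{cesa2006}, but our adversary observes nothing. The FPL lower bound of \citet{cohen2015} concerns the noise distribution, whereas ours concerns when the noise is drawn.

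\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Noise is redrawn & Previously stated & This work\\ \hline
every epoch, $\eta$ of \citet{wang2020} & $\tilde O(S\sqrt{AT})$ & $\tilde\Theta(\min\{T,(SA)^{3/2}\sqrt T\})$\\ \hline
every epoch, best $\eta$ & $\tilde O(S\sqrt{AT})$ & $\tilde\Theta(SA\sqrt T)$\\ \hline
every episode & -- & $\tilde O(S\sqrt{AT})$\\ \hline
\end{tabular}
\caption{Worst-case regret of FPOP for a fixed horizon, in the range of Theorem~\ref{thm:lower}.}
\label{tab}
\end{table}

\section{Preliminaries}

\textbf{Adversarial MDP.}
We use the model of \citet{wang2020}, with $S,A,T\ge2$. Each episode starts at a fixed state $s_1$ and has $H$ steps, also called layers. The transition $p(\cdot|s,a)$ is unknown. A \emph{table} assigns a real number to every triple $(s,a,h)$. The reward tables $r_1,\dots,r_T$ have entries in $[0,1]$ and are fixed in advance, and $r_t$ is revealed after episode $t$. A policy maps pairs $(s,h)$ to actions, and $V^\pi(r)$ is its expected total reward under $r$ and $p$. If the agent plays $\pi_t$ in episode $t$, then
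\[
\Reg(T):=\opt-\algo,\qquad \opt:=\max_\pi V^\pi(r_{1:T}),\qquad \algo:=\E\sum_{t=1}^T V^{\pi_t}(r_t),
\]
where $r_{1:t}=r_1+\dots+r_t$.

\medskip\noindent\textbf{Extended value iteration.}
Given a table $R$ and nonempty closed sets $\cP(s,a)$ of next-state distributions, set $U_{H+1}=0$ and
\begin{equation}\label{eq:evi}
Q_h(s,a)=R(s,a,h)+\max_{P\in\cP(s,a)}\langle P,U_{h+1}\rangle,\qquad U_h(s)=\max_aQ_h(s,a).
\end{equation}
We write $\pi_{\cP}(R)$ for the greedy policy. Ties have probability zero in every use below. Adding a constant to a whole layer of $R$ does not change this policy.

\medskip\noindent\textbf{Notations.}
$\mathrm{Exp}(\eta)$ is the exponential law with mean $1/\eta$. We take $\delta=1/(HT)$, as \citet{wang2020} do, and put
\[
L=\ln T,\qquad K=\lceil SA\log_2(4HT)\rceil,\qquad \Gamma=4H^2S\sqrt{AT\ln(SAT/\delta)}.
\]
Appendix~\ref{app:facts} shows that $K$ bounds the number of epochs and $\Gamma$ bounds the total estimation error.

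\section{FPOP with Per-Epoch Resampling}\label{sec:epoch}

Algorithm~\ref{alg} restates FPOP.\footnote{The epoch test printed by \citet{wang2020} compares $\nu_i$ with a count that includes the current epoch. Read literally, it would freeze the confidence sets once every pair had been visited. We use the intended doubling rule of \citet{jaksch2010}, which is the source of the epoch count $SA\log(8T/(SA))$ in their proof.}

\begin{algorithm}[ht]
\caption{FPOP \citep{neu2012,wang2020}}\label{alg}
\begin{algorithmic}
\STATE Let every $\cP_0(s,a)$ be the set of all distributions on states
\FOR{epochs $i=1,2,\dots$}
\STATE Let $N_i(s,a)$ and $\bar P_i(\cdot|s,a)$ be the visit count and empirical transition so far ($\bar P_i=0$ if $N_i=0$)
\STATE $b_i(s,a)\gets\sqrt{2S\ln(SAT/\delta)/\max\{1,N_i(s,a)\}}$
\STATE $\cP_i(s,a)\gets\cP_{i-1}(s,a)\cap\{P:\|P-\bar P_i(\cdot|s,a)\|_1\le b_i(s,a)\}$ (keep the old set if this is empty)
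\STATE Draw a table $Z_i$ with i.i.d.\ $\mathrm{Exp}(\eta)$ entries, and set $\nu_i\gets0$
\REPEAT
\STATE In the next episode $t$, play $\pi_t=\pi_{\cP_i}(r_{1:t-1}+Z_i)$ and add its visits to the counts $\nu_i(s,a)$
\UNTIL{$\nu_i(s,a)\ge\max\{1,N_i(s,a)\}$ for some $(s,a)$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\citet{wang2020} state the bound $\tilde O(H^2S\sqrt{AT})$ for $\eta=\sqrt{SA/(H^2T)}$. The proof of their Lemma~5 treats the perturbation used in episode $t$ as exponentially distributed. Each $Z_i$ does have this law. However, the index $i(t)$ of the epoch containing $t$ depends on the draws, so $Z_{i(t)}$ need not. Our main result shows that the resulting loss is real.

\begin{theorem}\label{thm:lower}
For every $H\ge2$ there are $c,C>0$, depending only on $H$, with the following property. Suppose that $S\ge4$, $A\ge3$, $T\ge3$ and
\begin{equation}\label{eq:range}
SA\ge C\ln T,\qquad T\ge CS^3A^2\ln^6T.
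\end{equation}
Then for every $\eta>0$ there are an MDP and a fixed reward sequence on which Algorithm~\ref{alg} has
\[
\Reg(T)\ \ge\ c\min\Bigl\{\frac{T}{\ln^3T},\ SA\Bigl(\frac1\eta+\eta T\Bigr)\Bigr\}\ \ge\ c\,SA\sqrt T .
\]
\end{theorem}

For example, take $H=2$, $S=4$ and $A=\lceil T^{1/3}\rceil$. The claimed bound is $\tilde O(T^{2/3})$. In fact the worst-case regret is $\Omega(T/\ln^3T)$ at the proposed learning rate, and $\Omega(T^{5/6})$ at every learning rate.

We now give the construction. In the lower bound, $O(\cdot)$ and $\Omega(\cdot)$ hide constants depending only on $H$. We choose $C_1$ large in terms of $H$, and then $C$ large in terms of $H$ and $C_1$. Let $\sigma=\max\{1,1/\eta\}$. We assume for now that $\sigma\le T/(C_1L^2)$; a simpler example in Appendix~\ref{app:lower} handles larger noise. Set
\begin{gather*}
n=\Bigl\lfloor\frac{S-2}2\Bigr\rfloor,\qquad M=n(A-1)-1,\qquad \rho=\frac1{4800\,nKL},\qquad \xi=\frac{\sigma}{100K},\\
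B=\lceil3L\sigma\rceil,\qquad D=(H+9)B+\lceil240L/\rho\rceil .
\end{gather*}
By \eqref{eq:range}, we have $SAH\le T$, $K\le T$, $B\le4L\sigma$, and
\begin{equation}\label{eq:sizes}
\frac{SA}{10}\le M\le SA,\quad K=O(SAL),\quad SAL\le\sqrt T,\quad D=O(L\sigma+S^2AL^3),\quad D\le\frac{T}{1000H}.
\end{equation}
We also fix an integer $w\in[1,B]$, to be chosen later.

\medskip\noindent\textbf{The MDP.}
The states are $s_1$, $g$, and $u_{j,k}$ for $j\in\{+,-\}$ and $1\le k\le n$. If $S$ is odd, there is also one unreachable state. Three of the actions are named $0$, $+$ and $-$. At $s_1$, action $j\in\{+,-\}$ leads to each $u_{j,k}$ with probability $\rho$, and to $g$ otherwise. Every other state-action pair is a self-loop. We call a pair $(u_{j,k},a)$ with $a\ne0$ a \emph{fuse on side $j$}. Each side has $M+1$ fuses. Their counts will stay small, so that using one ends the epoch.

\medskip\noindent\textbf{The rewards.}
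In each of the first $D$ episodes, and for every state $s$, reward $1$ goes to $(s,\pm,H-1)$ and to $(s,0,h)$ for all $h\ne H-1$. All other rewards are $0$. Every later episode is of one of three kinds:
\begin{itemize}
\item it is \emph{idle}, with all rewards $0$;
\item it \emph{raises} one entry, by giving reward $1$ to that entry alone;
\item it \emph{lowers} one entry, by giving reward $1$ exactly to the other entries of the same layer.
\end{itemize}
A constant added to a layer affects neither the algorithm nor the regret. We therefore treat lowering as a reward of $-1$ on one entry, and let $R$ be the cumulative table under this convention. The \emph{offset} is $y:=R(s_1,+,H-1)-D$.

A \emph{test on side $j$} takes a fuse $(u,a)$ on side $j$ that has not yet been tested. It raises $R(u,a,H)$ from $0$ to $D+2B$, idles for $2HD$ episodes, and lowers the entry back to $0$. This takes at most $4HD$ episodes.

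The \emph{preparation} consists of the first $D$ episodes and the following steps.
\begin{enumerate}
\item Raise $y$ to $5B$ and idle for $\lceil2T/5\rceil$ episodes.
\item Lower $y$ to $-5B$ and idle for $\lceil2T/5\rceil$ episodes.
\item Run one test on side $-$, then raise $y$ to $-w$.
\end{enumerate}
It takes at most $4T/5+6HD\le0.81T$ episodes. Next comes an \emph{attack}: a fixed sequence of offset moves within $[-w,w]$ and of tests at offsets $\pm w$. An attack lasts at most $T/6$ episodes and uses at most $M$ tests per side. The remaining episodes are idle.

\medskip
The part of the noise that matters in epoch $i$ is
\[
X_i:=Z_i(s_1,+,H-1)-Z_i(s_1,-,H-1),
\]
which has the Laplace density $\frac\eta2e^{-\eta|x|}$. We say that a test on side $j$ at offset $y$ \emph{rejects} $x$ if $j\cdot(y+x)>0$. The first lemma says that the algorithm discards exactly the rejected draws.

\begin{lemma}\label{lem:control}
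For every attack there is an event $\cE$ of probability at least $0.97$ on which $|X_i\pm w|>\xi$ in every epoch, and the following hold after the preparation.
\begin{enumerate}
\item[(a)] In epoch $i$, if $|y+X_i|>\xi$, the agent reaches $(s_1,H-1)$ and plays $\operatorname{sign}(y+X_i)$ there.
\item[(b)] The doubling rule can end epoch $i$ only during a test that rejects $X_i$.
\item[(c)] If a test that rejects $X_i$ begins in epoch $i$, then epoch $i$ ends during that test.
\end{enumerate}
\end{lemma}

The second lemma reduces the regret to the offset moves. Consider the attack episodes in which the agent plays $+$ at $(s_1,H-1)$. Define the \emph{gain} $G$ as the number of these that raise $y$, minus the number that lower $y$.

\begin{lemma}\label{lem:gain}
For every attack, $\Reg(T)\ge-\E[G]-O(L\sigma+\sqrt T)$.
\end{lemma}

We now sketch how two attacks give Theorem~\ref{thm:lower}. The details are in Appendix~\ref{app:lower}.

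When the noise is small, we alternate a test that rejects $x>w$ with one that rejects $x<-w$. Only draws in $[-w,w]$ survive. We can afford $M$ attempts, so we can take $w\approx\sigma/M$. The adversary then knows where the agent changes its action, to within $w$. Each loop of the offset from $-w$ to $w$ and back costs the agent one unit. The total is of order $T/w\approx\min\{T,SA\eta T\}$.

When the noise is large, a constant number of tests leaves the agent with a draw that favors $-$ by order $1/\eta$. We reward $+$ for that many episodes, and then repeat with the sides exchanged. The fuses suffice for order $SA$ repetitions, which cost the agent order $SA/\eta$.

The next theorem shows that no reward sequence does much more damage.

\begin{theorem}\label{thm:upper}
For every MDP, reward sequence and $\eta>0$, Algorithm~\ref{alg} satisfies
\[
\Reg(T)\le K\Bigl(\frac{H(1+\ln(SA))}{\eta}+\eta H^4T+H\Bigr)+\Gamma+1 .
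\]
\end{theorem}

For fixed $H$ this is $\tilde O(SA(\eta^{-1}+\eta T))$. Together with the trivial bound $HT$, it matches Theorem~\ref{thm:lower} up to logarithmic factors. The proof avoids the selection effect by charging every epoch as though it lasted all $T$ episodes. It uses the following stability property of a fresh draw.

\begin{lemma}\label{lem:stable}
Fix sets $\cP$, a table $R$ and a reward table $r$. Let $Z$ have i.i.d.\ $\mathrm{Exp}(\eta)$ entries, and put $\pi=\pi_\cP(R+Z)$ and $\pi'=\pi_\cP(R+r+Z)$. Let $\E_\pi$ denote expectation over a trajectory of $\pi$ under $p$. Then
\begin{enumerate}
\item[(a)] $\E_Z\E_{\pi'}F\le e^{\eta H^2}\,\E_Z\E_\pi F$ for every nonnegative function $F$ of the trajectory;
\item[(b)] $\E_Z|V^{\pi'}(r)-V^\pi(r)|\le\eta H^4$.
\end{enumerate}
\end{lemma}

Part (a) is the stability observation of \citet{wang2020}. We include a proof that accounts for the dependence between layers and also gives (b).

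We remark that better confidence sets cannot help. The proof of Theorem~\ref{thm:lower} needs only that the sets are fixed before $Z_i$ is drawn and that, with probability $1-\delta$, they all lie within $\ell_1$-distance $2b_i$ of $p$. It therefore applies even when $\cP_i(s,a)=\{p(\cdot|s,a)\}$. With those sets and no redrawing, the regret is $O(H^2\sqrt{T\ln(SA)})$ \citep[Theorem~1]{wang2020}. Thus redrawing at doubling times, by itself, turns a logarithmic dependence on $SA$ into a linear one.

\section{FPOP with Per-Episode Resampling}

The selection effect disappears if the times of redrawing do not depend on the noise. Modify Algorithm~\ref{alg} so that it draws a new perturbation in every episode, while still updating the confidence sets by epochs. This adds $SAH$ draws per episode and does not change the order of the running time.

\begin{theorem}\label{thm:fix}
For $\eta\le H^{-2}$, the modified algorithm satisfies
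\[
\Reg(T)\le\frac{H(1+\ln(SA))}{\eta}+2\eta H^3T+3\Gamma+1 .
\]
In particular, for $T\ge H^2SA$ and $\eta=\sqrt{SA/(H^2T)}$, its regret is $\tilde O(H^2S\sqrt{AT})$.
\end{theorem}

The proof follows the plan of \citet{neu2012} and \citet{wang2020}, which goes through once Lemma~\ref{lem:stable} can be applied in each episode. The rate is that of \citet{rosenberg2019}. Hence FPL can still match that mirror descent bound with one pass of extended value iteration per episode, provided the algorithm is changed.

Our matching bounds are for fixed $H$, and we have not determined the optimal dependence on the horizon. We also leave open the variant of FPOP that keeps one perturbation for the whole run. There the confidence sets themselves depend on the noise.

\appendix

\section{Some Basic Facts}\label{app:facts}

The following facts are standard \citep[cf.][]{jaksch2010}. They hold under either schedule for drawing the noise.

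\begin{fact}\label{f:epochs}
If at most $m$ state-action pairs are reachable, there are at most $m\log_2(4HT)$ epochs. In particular, there are at most $K$.
\end{fact}
\begin{proof}
A pair that has ended $k$ epochs has count at least $2^{k-1}$, and no count exceeds $HT$. So there are at most $1+m(1+\log_2(HT))$ epochs.
\end{proof}

\begin{fact}\label{f:conf}
Let $\cC$ be the event that $\|p(\cdot|s,a)-\bar P_i(\cdot|s,a)\|_1\le b_i(s,a)$ for all $i,s,a$. Then $\Pr[\cC]\ge1-\delta$. On $\cC$, each $\cP_i(s,a)$ contains $p(\cdot|s,a)$ and lies within $\ell_1$-distance $2b_i(s,a)$ of it.
\end{fact}
\begin{proof}
The empirical law of $N$ i.i.d.\ samples on $S$ points has $\ell_1$-error at least $\epsilon$ with probability at most $2^Se^{-N\epsilon^2/2}$ \citep{weissman2003}. A union bound over pairs and over $1\le N\le HT$ gives failure probability at most $SAHT(2\delta/(SAT))^S\le\delta$. For $N=0$ the radius exceeds $1$. The last claim follows from the definition of $\cP_i$.
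\end{proof}

Let $W(R,\pi,P)$ be the value of $\pi$ under the table $R$ and a possibly layer-dependent transition $P$. We write $P\in\cP_i$ if $P_h(\cdot|s,a)\in\cP_i(s,a)$ for all $s,a,h$. Define
\[
\omega_i(\pi):=H\,\E_\pi\sum_{h=1}^H b_i(s_h,a_h).
\]

\begin{fact}\label{f:width}
On $\cC$, we have $W(r,\pi,P)\le V^\pi(r)+\omega_i(\pi)$ for every reward table $r$, policy $\pi$ and $P\in\cP_i$. Moreover, $\E\sum_t\omega_{i(t)}(\pi_t)\le\Gamma$.
\end{fact}
\begin{proof}
Let $v_h\in[0,H]^S$ be the value function of $\pi$ under $(r,P)$. Then
\[
W(r,\pi,P)-V^\pi(r)=\E_\pi\sum_h\langle P_h(\cdot|s_h,a_h)-p(\cdot|s_h,a_h),\,v_{h+1}\rangle,
\]
and each term is at most $Hb_i(s_h,a_h)$ by Fact~\ref{f:conf}.

For the second claim, fix a pair with final count $N$. The doubling rule gives $\nu_i\le\max\{1,N_i\}-1+H$, so $N_i+\nu_i\le2H\max\{1,N_i\}$. Hence
\[
\sum_i\frac{\nu_i}{\sqrt{\max\{1,N_i\}}}\le\sqrt{2H}\sum_{i:\nu_i>0}\frac{\nu_i}{\sqrt{N_i+\nu_i}}\le2\sqrt{2HN}.
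\]
By Cauchy--Schwarz, the sum over pairs is at most $2H\sqrt{2SAT}$. Multiply by $H\sqrt{2S\ln(SAT/\delta)}$ and take expectations.
\end{proof}

\begin{fact}\label{f:max}
Let $\|Z\|:=\sum_h\max_{s,a}Z(s,a,h)$. For i.i.d.\ $\mathrm{Exp}(\eta)$ entries, $\E\|Z\|\le H(1+\ln(SA))/\eta$.
\end{fact}
\begin{proof}
The maximum of $m$ such variables has mean $\eta^{-1}\sum_{k\le m}1/k$.
\end{proof}

\section{Proof of Lemma \ref{lem:control}}\label{app:control}

Sample in advance an infinite sequence $Z_1,Z_2,\dots$ and, independently, i.i.d.\ variables $\kappa_1,\dots,\kappa_T$ with $\Pr[\kappa_t=k]=\rho_k$. Here $\rho_1=\dots=\rho_n=\rho$ and $\rho_0=1-n\rho\ge\rho$. If the agent leaves $s_1$ by action $j$ in episode $t$, it moves to $u_{j,\kappa_t}$, where $u_{\pm,0}:=g$. It leaves $s_1$ at most once per episode, so this realizes the MDP.

\medskip\noindent\textbf{Step 1: the event.}
Let $\cE$ be the intersection of $\cC$ with the following events.
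\begin{enumerate}
\item[(E1)] All entries of $Z_1,\dots,Z_K$ are at most $B$.
\item[(E2)] For every $k$, every interval of $\ell\ge240L/\rho$ episodes contains between $\frac34\rho_k\ell$ and $\frac54\rho_k\ell$ episodes with $\kappa_t=k$.
\item[(E3)] $|X_i-w|>\xi$ and $|X_i+w|>\xi$ for all $i\le K$.
\end{enumerate}
Event (E1) fails with probability at most $KSAH\cdot T^{-3}\le1/T$. By the Chernoff bound, (E2) fails with probability at most $ST^2\cdot2e^{-240L/48}\le2/T^2$.

Within distance $\xi$ of $\pm w$, the density of $X_i$ is at most $1/(2\sigma)$. This is immediate if $\eta\le1$. If $\eta>1$, then $\sigma=1$ and these points have $|x|\ge1/2$, so the density is at most $\frac\eta2e^{-\eta/2}\le\frac12$. Thus (E3) fails with probability at most $K\cdot4\xi/(2\sigma)=0.02$. Since $T$ is large, $\Pr[\cE]\ge0.97$.

\medskip\noindent\textbf{Step 2: which actions are played.}
This step uses only (E1). Consider any episode after the first $D$, and the recursion \eqref{eq:evi} for the table $R+Z_i$. We have $U_H(s)\in[D,D+3B]$ for all $s$. In layer $H-1$, the largest entry of $R$ at each state lies in $[D,D+5B]$, so $U_{H-1}(s)\in[2D,2D+9B]$. In each earlier layer, the largest entry at each state is $D$, so the span $\max_sU_h(s)-\min_sU_h(s)$ grows by at most $B$ per layer. All spans are therefore at most $(H+7)B$.

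Since $D>(H+8)B$, an action with entry $0$ always loses to one with entry $D$. So the agent plays $0$ at $s_1$ in layers $h\le H-2$, and plays $+$ or $-$ in layer $H-1$. In layer $H$ it plays $0$, except that it may use the fuse under test. In the idle part of a test it does use the fuse on reaching its state, because $D+2B>D+B$. Finally,
\begin{equation}\label{eq:gap}
Q_{H-1}(s_1,+)-Q_{H-1}(s_1,-)=y+X_i+\varepsilon,
\end{equation}
where
\[
\varepsilon=\max_{P\in\cP_i(s_1,+)}\langle P,U_H\rangle-\max_{P\in\cP_i(s_1,-)}\langle P,U_H\rangle
\]
does not depend on $y$. As $|X_i|\le B$ and $|\varepsilon|\le3B$, the agent plays $+$ at $y=5B$ and $-$ at $y=-5B$.

\medskip\noindent\textbf{Step 3: optimism becomes negligible.}
From now on assume $\cE$. Call an epoch \emph{late} if it starts after both long idle periods of the preparation. In a late epoch $N_i(s_1,\pm)\ge2T/5$. By \eqref{eq:range} and \eqref{eq:sizes},
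\[
b_i(s_1,\pm)\le\sqrt{15SL/T}\le\frac1{4800KL}.
\]
By Fact~\ref{f:conf}, every $P\in\cP_i(s_1,\pm)$ has $1-P(g)\le n\rho+b_i(s_1,\pm)\le1/(2400KL)$. Both maxima in $\varepsilon$ are then within $3B/(2400KL)$ of $U_H(g)$. Since $B\le4L\sigma$, we get $|\varepsilon|\le\xi$. This proves (a) for late epochs.

\medskip\noindent\textbf{Step 4: only fuses end late epochs.}
At most $T/5$ episodes follow the two long idle periods. Apart from the fuse under test, they visit only the pairs $(s_1,\pm)$, the pairs $(u_{j,k},0)$ with $0\le k\le n$, and, if $H>2$, the pair $(s_1,0)$. Each of these is visited more often in the two idle periods than in all later episodes. For the pairs at $s_1$ this follows from Step~2. For $(u_{j,k},0)$, (E2) gives at least $0.3\rho_kT$ visits in those periods and at most $0.25\rho_kT$ afterwards. So none of these pairs can end a late epoch.

If a test on side $j$ at offset $\pm w$ does not reject $X_i$, then $j\cdot(y+X_i)<-\xi$ by (E3). By (a), the agent plays $-j$ while epoch $i$ lasts, and cannot reach the fuse. This proves (b) for late epochs.

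\medskip\noindent\textbf{Step 5: a used fuse ends the epoch.}
Before its test, a fuse is visited only in the first $D$ episodes. By (E2), its count is at most $\frac54H\rho D$. If the agent plays the fuse's side throughout the idle part of the test, then (E2) gives at least $\frac32H\rho D\ge1$ new visits. So the epoch in which the test began cannot outlast the test. With (a) and (E3), this proves (c) for late epochs.

The same argument applies to the test in the preparation, where $y=-5B$ forces side $-$. An epoch ends during that test, so every episode after the preparation lies in a late epoch. \qed

\section{Proof of Lemma \ref{lem:gain}}

Compare the agent with the policy that plays $-$ in layer $H-1$ and $0$ elsewhere. This policy earns the maximum reward $H$ in each of the first $D$ episodes. Under our convention for lowering, it earns $0$ in every later episode. So the regret is at least minus the agent's expected reward after episode $D$.

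Offset moves contribute at most $20B$ to that reward in the preparation, and $G$ in the attack. At most $SA$ fuses are tested, and each is raised for at most $2D$ episodes. Any policy reaches a given state $u_{j,k}$ with $k\ge1$ with probability at most $\rho$. The expected contribution of the tests is therefore at most $2SA\rho D=O(\sigma+SAL)$. Now use \eqref{eq:sizes}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first record a consequence of Lemma~\ref{lem:control}. Suppose an attack contains $m$ consecutive rounds, each made of tests and offset moves. Let $J\subset\mathbb R$ be an interval such that no test in these rounds rejects a point of $J$, while each point outside $J$ is rejected by some test in every round. Let $I$ be the epoch in which the first round begins. By parts (b) and (c) of the lemma, on $\cE$ the epoch index increases in every round until it reaches a draw in $J$, and then it stays there. Thus, on $\cE$:
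\begin{equation}\label{eq:sieve}
\text{if one of $X_I,\dots,X_{I+m}$ lies in $J$, the first that does is in use after round $m$.}
\end{equation}
The rounds begin at a fixed time, so the event $\{I=i\}$ is determined by $Z_1,\dots,Z_i$ and the $\kappa_t$. Hence $X_{I+1},X_{I+2},\dots$ are i.i.d.\ Laplace. We use this without conditioning on $\cE$, and subtract $\Pr[\cE^c]$ afterwards.

\medskip\noindent\textbf{Case 1: $\sigma\le\sqrt T$.}
Take $w=\lceil\sigma/M\rceil$. The attack starts with $M$ rounds. Each round runs a test on side $+$ at $y=-w$, raises $y$ to $w$, runs a test on side $-$, and lowers $y$ to $-w$. Then come $\lfloor T/(40w)\rfloor$ \emph{loops}. Each loop raises $y$ to $w$ and lowers it to $-w$, with no tests. By \eqref{eq:range} and \eqref{eq:sizes}, the total length is at most $M(8HD+4w)+T/10\le T/6$.

Statement \eqref{eq:sieve} applies with $J=[-w,w]$. The probability that $M$ fresh draws all miss $J$ is $e^{-\eta wM}\le e^{-\eta\sigma}\le e^{-1}$. So with probability at least $0.97-e^{-1}>1/2$, the event $\cE$ holds and the loops start with a draw in $J$. Call this \emph{success}.

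Assume (E1), and consider a loop that lies within one epoch. By \eqref{eq:gap}, the indicator $f(y)$ that the agent plays $+$ is a fixed nondecreasing function of $y$ during the loop. The loop contributes
\[
\sum_{y=-w}^{w-1}\bigl(f(y)-f(y+1)\bigr)=f(-w)-f(w)\le0
\]
to $G$. On success, Lemma~\ref{lem:control} shows that all loops lie in one epoch and each contributes $-1$.

At most $K$ loops meet more than one epoch. These loops and the $M$ rounds contribute at most $2w(K+M)=O(L\sqrt T)$. The failure of (E1) contributes at most $1$ in expectation, since $G\le T$. Lemma~\ref{lem:gain} now gives
\[
\Reg(T)\ge\frac12\Bigl\lfloor\frac T{40w}\Bigr\rfloor-O(L\sqrt T).
\]
We have $T/w\ge\frac12\min\{T,MT/\sigma\}\ge\frac12M\sqrt T$ and $M\ge CL/10$. So the first term dominates for large $C$, and the regret is $\Omega(\min\{T,SA\eta T\})$. This suffices, because $\eta T\ge1/\eta$ in this case.

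\medskip\noindent\textbf{Case 2: $\sqrt T<\sigma\le T/(C_1L^2)$.}
Here $\sigma=1/\eta$. Take $w=\lfloor\sigma/100\rfloor$, so that $w\ge\sigma/200\ge\xi$. A \emph{cycle} has two halves:
\begin{enumerate}
\item At $y=-w$, run five tests on side $-$, then five on side $+$, then raise $y$ to $w$.
\item At $y=w$, run five tests on side $+$, then five on side $-$, then lower $y$ to $-w$.
\end{enumerate}
A cycle uses ten fuses per side and at most $100HD$ episodes. The attack consists of
\[
m=\min\{\lfloor M/10\rfloor,\ \lfloor T/(1000HD)\rfloor\}
\]
cycles.

Consider the first half of a cycle, and let $X$ denote a Laplace draw. Apply \eqref{eq:sieve} to the first five tests with $J=[w,\infty)$. Five fresh draws all miss $J$ with probability $\Pr[X<w]^5\le0.505^5<0.04$. Otherwise, on $\cE$, the draw in use after these tests exceeds $w$.

Now apply \eqref{eq:sieve} to the next five tests with $J=(-\infty,w]$. Five fresh draws all miss $J$ with probability at most $2^{-5}<0.04$. The first fresh draw in $J$ has the law of $X$ given $X\le w$. It therefore lies in $[-2w,w]$ with probability at most $(3w\eta/2)/(1/2)\le0.03$.

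The three exceptional events and $\cE^c$ have total probability less than $1/4$. Outside them, the draw in use is below $-2w$ when the offset starts to rise. By Lemma~\ref{lem:control}, the agent then plays $-$ in all $2w$ episodes that raise $y$. The same argument with signs exchanged shows that, with probability at least $3/4$, it plays $+$ in all $2w$ episodes of the cycle that lower $y$. Each cycle thus contributes at most $\frac14\cdot2w-\frac34\cdot2w=-w$ to $\E[G]$. By Lemma~\ref{lem:gain},
\[
\Reg(T)\ge m\sigma/200-O(L\sigma).
\]
By \eqref{eq:range} and \eqref{eq:sizes}, $m=\Omega(\min\{SA,T/(L\sigma)\})$, and this minimum is at least $\min\{C,C_1\}L$. So the first term dominates for large $C_1$ and $C$, and the regret is $\Omega(\min\{SA/\eta,T/L\})$. This suffices, because $1/\eta\ge\eta T$ in this case.

\medskip\noindent\textbf{Case 3: $\sigma>T/(C_1L^2)$.}
Again $\sigma=1/\eta$. Use the MDP in which every pair is a self-loop. By Fact~\ref{f:epochs}, there are at most $K_0=\lceil A\log_2(4HT)\rceil$ epochs. Put
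\[
\ell=\min\{T,\lfloor A/(8\eta K_0)\rfloor\}=\Omega(T/L^3).
\]
In \emph{run $a$}, the entry $(s_1,a,1)$ gets reward $1$ in the first $\ell$ episodes, and all other rewards are $0$. In the \emph{null run}, all rewards are $0$. Couple the runs through the same $Z_1,Z_2,\dots$.

In epoch $i$ of the null run, the first action is $a$ exactly when $Z_i(s_1,a,1)>\theta_{i,a}$. The threshold $\theta_{i,a}$ depends only on the past and on the other entries of $Z_i$. The trajectories of run $a$ can differ from those of the null run only if $Z_i(s_1,a,1)\in[\theta_{i,a}-\ell,\theta_{i,a}]$ in some epoch $i$ of the null run.

An $\mathrm{Exp}(\eta)$ variable $Y$ satisfies $\Pr[Y>\theta-\ell]\le e^{\eta\ell}\Pr[Y>\theta]$ for every real $\theta$. So, given the past, the event above has probability at most $e^{\eta\ell}-1$ times the probability that the first action in epoch $i$ is $a$. Summing over $i$ and averaging over $a$, the runs differ with probability at most
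\[
K_0(e^{\eta\ell}-1)/A\le2\eta\ell K_0/A\le1/4.
\]
In any episode, the null run starts with a uniformly chosen action $a$ with probability $1/A\le1/3$. Hence some run $a$ has regret at least $\ell(1-\frac14-\frac13)=\Omega(T/L^3)$.

\medskip
The three cases prove the first inequality of the theorem. The second follows from $\eta^{-1}+\eta T\ge2\sqrt T$ and $T/L^3\ge SA\sqrt T$. \qed

\section{Proof of Lemma \ref{lem:stable}}

Fix a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$. For a table $Y$ and $\mu\ge0$, let $\mathcal F_\mu(Y)$ be the event that the recursion \eqref{eq:evi} for $Y+Z$ gives
\[
Q_h(s_h,a_h)>\max_{a\ne a_h}Q_h(s_h,a)+\mu\qquad\text{for all }h.
\]
Up to a null set, $\mathcal F_0(Y)$ is the event that $\pi_\cP(Y+Z)$ agrees with $\tau$. We claim that if $0\le Y'-Y\le\lambda$ entrywise, then
\begin{equation}\label{eq:shift}
\Pr[\mathcal F_\mu(Y')]\ge e^{-\eta H^2(\lambda+\mu)}\Pr[\mathcal F_0(Y)].
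\end{equation}

We build $Z'$ from $Z$ by increasing the entries $(s_h,a_h,h)$ in the order $h=H,\dots,1$. We maintain the invariant that passing from $Y+Z$ to $Y'+Z'$ increases every $Q_h(s,a)$ by an amount in $[0,(H-h+1)(\lambda+\mu)]$.

Suppose the layers after $h$ have been treated. Before layer $h$ is modified, all increases in that layer lie in $[0,(H-h)(\lambda+\mu)+\lambda]$. Let $\alpha$ be the increase of $Q_h(s_h,a_h)$, and let $\beta$ be the increase of $\max_{a\ne a_h}Q_h(s_h,a)$. Add
\[
\Delta_h=\max\{0,\beta-\alpha\}+\mu
\]
to the entry $(s_h,a_h,h)$. The increase of $Q_h(s_h,a_h)$ becomes $\max\{\alpha,\beta\}+\mu$. So the invariant holds, and the lead of $a_h$ grows by at least $\mu$. Thus $Z\mapsto Z'$ maps $\mathcal F_0(Y)$ into $\mathcal F_\mu(Y')$.

The shift $\Delta_h$ does not depend on the entries $Z(s_k,a_k,k)$ with $k\le h$. The map is therefore a triangular translation: it is injective and, by Fubini's theorem, preserves Lebesgue measure. Since $0\le\Delta_h\le H(\lambda+\mu)$, it keeps all entries nonnegative and multiplies the density by at least $e^{-\eta H^2(\lambda+\mu)}$. This proves \eqref{eq:shift}.

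For (a), take $Y=R+r$, $Y'=R+\mathbf 1$, $\lambda=1$ and $\mu=0$, where $\mathbf 1$ is the all-ones table. This gives
\[
\Pr[\pi'\text{ agrees with }\tau]\le e^{\eta H^2}\Pr[\pi\text{ agrees with }\tau].
\]
Multiply by $F(\tau)p(\tau)$, where $p(\tau)=\prod_{h<H}p(s_{h+1}|s_h,a_h)$, and sum over $\tau$.

For (b), take $Y=Y'=R$, $\lambda=0$ and $\mu=H$. Adding $r$ increases every $Q$-value by an amount in $[0,H]$, so on $\mathcal F_H(R)$ both policies agree with $\tau$. Let $q$ be the sum of $p(\tau)$ over trajectories with which both agree. By \eqref{eq:shift}, $\E q\ge e^{-\eta H^3}\ge1-\eta H^3$. Since $|V^{\pi'}(r)-V^\pi(r)|\le H(1-q)$, part (b) follows. \qed

\section{Proof of Theorem \ref{thm:upper}}

Let $\Phi_i(R)=\max_{\pi,\,P\in\cP_i}W(R,\pi,P)$, which is the value computed by \eqref{eq:evi}. The sets are nested, so $\Phi_{i+1}\le\Phi_i$. Also $\Phi_i(R)\le\Phi_i(R+Z)\le\Phi_i(R)+\|Z\|$ for $Z\ge0$. By the linearity of $W$ in the table and Fact~\ref{f:width}, on $\cC$ we have
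\begin{equation}\label{eq:step}
\Phi_i(R+r)-\Phi_i(R)\le V^{\pi'}(r)+\omega_i(\pi'),\qquad\text{where }\pi'=\pi_{\cP_i}(R+r),
\end{equation}
for every table $R$ and reward table $r$.

On $\cC$ we have $\opt\le\Phi_{i(T)}(r_{1:T})$. Telescoping over epochs, and then within each epoch, gives
\[
\opt\le\sum_{i\le i(T)}\|Z_i\|+\sum_{t=1}^T\Bigl[\Phi_{i(t)}(r_{1:t}+Z_{i(t)})-\Phi_{i(t)}(r_{1:t-1}+Z_{i(t)})\Bigr].
\]
If $t$ is the last episode of its epoch, bound the bracket by $H$. Otherwise \eqref{eq:step} bounds it by $V^{\pi_{t+1}}(r_t)+\omega_{i(t+1)}(\pi_{t+1})$. Define $\pi^i_t=\pi_{\cP_i}(r_{1:t-1}+Z_i)$ for \emph{all} $1\le t\le T+1$. Then, on $\cC$,
\[
\opt-\sum_tV^{\pi_t}(r_t)\le\sum_t\omega_{i(t)}(\pi_t)+\sum_{i\le i(T)}\Bigl(\|Z_i\|+H+\sum_{t=1}^T\bigl|V^{\pi^i_{t+1}}(r_t)-V^{\pi^i_t}(r_t)\bigr|\Bigr).
\]
The right side is nonnegative off $\cC$ as well. Both $\cP_i$ and the event that epoch $i$ occurs are determined before $Z_i$ is drawn, and the inner sum does not involve the length of the epoch. So Fact~\ref{f:max} and Lemma~\ref{lem:stable}(b) apply conditionally on the past. Take expectations and use Facts~\ref{f:epochs} and~\ref{f:width}. The complement of $\cC$ adds at most $\delta HT=1$. \qed

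\section{Proof of Theorem \ref{thm:fix}}

Let $\bar\Phi_i(R)=\E_Z\Phi_i(R+Z)$, where $Z$ is an independent perturbation. Since $\bar\Phi_{i+1}\le\bar\Phi_i$ and $\bar\Phi_1(0)\le\E\|Z\|$, on $\cC$ we have
\[
\opt\le\bar\Phi_{i(T)}(r_{1:T})\le\E\|Z\|+\sum_{t=1}^T\bigl[\bar\Phi_{i(t)}(r_{1:t})-\bar\Phi_{i(t)}(r_{1:t-1})\bigr].
\]
Apply \eqref{eq:step}, and then Lemma~\ref{lem:stable}(a) with $F=\sum_h\bigl(r_t(s_h,a_h,h)+Hb_{i(t)}(s_h,a_h)\bigr)$. The $t$-th bracket is at most
\[
e^{\eta H^2}\,\E_Z\bigl[V^\pi(r_t)+\omega_{i(t)}(\pi)\bigr],\qquad\text{where }\pi=\pi_{\cP_{i(t)}}(r_{1:t-1}+Z).
\]
The modified algorithm draws fresh noise in episode $t$, so $\pi$ has the law of $\pi_t$ given the past. This is the step that fails for Algorithm~\ref{alg}. The last expression is nonnegative off $\cC$ too, so taking expectations yields
\[
\opt-1\le(1-\delta)\opt\le\frac{H(1+\ln(SA))}\eta+e^{\eta H^2}(\algo+\Gamma).
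\]
Finally, $e^{\eta H^2}\le1+2\eta H^2\le3$ and $\algo\le HT$, which gives the stated bound. \qed

\end{document}
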